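# RADEMACHER REGULARIZATION OF DROPOUT RATES CAN CUBE THE SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhai & Wang (2018) learn the weights and the retain rates of a dropout network by minimizing the cross-entropy loss plus a Rademacher complexity bound. The bound is indexed by conjugate exponents $p$ and $q$. We determine the exponent of the sample complexity of this method for binary classification. To match, within a small constant, the cross-entropy risk of the best one-hidden-layer ReLU network of path norm $K$, global minimizers of the objective need $K^{2+4/q-o(1)}$ examples in the worst case. This holds at every fixed depth, for all hidden widths of at least two, and for every regularization weight that is not exponentially small in a power of $K$. With enough hidden units and a suitable weight, $K^{2+4/q}$ examples suffice up to logarithmic factors in $K$ and the dimension. The default choice $q=1$ thus needs about $K^6$ examples, where a path-norm penalty needs about $K^2$. No sharper Rademacher bound in terms of the same weight norms and retain rates can improve the exponent.

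## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) keeps each neuron with some probability, called its retain rate. Zhai & Wang (2018) proposed to learn one rate per neuron. They bounded the Rademacher complexity of a depth-$L$ network on $n$ examples by a multiple of $\Gamma/\sqrt n$, where

$$\Gamma=\prod_{l=1}^L\|\theta^{l-1}\|_1^{1/q}\max_j\|W^l_j\|_p,\qquad \frac1p+\frac1q=1. \tag{1}$$

Here $\theta^l$ holds the retain rates of layer $l$, and $W^l_j$ holds the incoming weights of a neuron. They added this bound to the training loss and optimized over both $W$ and $\theta$, taking $(p,q)=(\infty,1)$ by default.

However, a complexity bound is only half of a learning guarantee. One must also know how large $\Gamma$ has to be before a network can predict well. Its value on a given network does not answer this question. The optimizer may find a very different network that computes a similar function, using dense first-layer neurons, extra depth or the dropout noise itself.

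In this paper we answer the question for a standard benchmark, one-hidden-layer networks of path norm at most $K$. We consider two classes and measure performance by cross-entropy risk. First, we construct a distribution on which the benchmark has small risk, while every dropout network with $\Gamma\le K^{1+2/q-\varepsilon}$ does almost no better than predicting probability $1/2$. This holds uniformly over depths, widths and retain rates. Second, we deduce that global minimizers of the objective need $K^{2+4/q-o(1)}$ examples at any fixed depth, unless the regularization weight is exponentially small in a power of $K$. Both exponents are attained. Third, the same conclusions hold for every tightening of the bound in the same variables. Neither a better analysis of the objective nor a better bound of this form can therefore remove the loss.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 gives the hard distribution and the correlation inequality behind the lower bound. Section 5 concludes, and the appendix contains the proofs.

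## 2 RELATED WORKS

Rademacher bounds for dropout and its variants go back to Wan et al. (2013) and Gao & Zhou (2016). Mou et al. (2018) and Arora et al. (2021) give data-dependent bounds. These results control uniform convergence over a class. They do not say how large the class of Zhai & Wang (2018) must be to contain a good predictor. Helmbold & Long (2017) study the inductive bias of dropout with fixed rates, and Yao (2026) bounds the size that dropout networks need for Sobolev approximation. For linear models, LeJeune et al. (2021) relate adaptive dropout to sparsity penalties. We know of no earlier sample complexity lower bound specific to the penalty (1).

Our benchmark is the path-norm ball of Neyshabur et al. (2015). It can be learned to constant accuracy from $O(K^2\log d)$ examples in dimension $d$. Golowich et al. (2018) and Nakhleh & Nowak (2026) give bounds for its deep versions.

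The closest lower bounds are those of Ardeshir et al. (2023) and Parkinson et al. (2024). They show that weight decay can prefer memorizing a sample to representing the target, and we borrow this scheme. Their representation lower bounds concern learners with one hidden layer. Ours covers learners of every depth, with dropout, and has a matching upper bound. Lower bounds at every depth are known for rotation-invariant algorithms (Ng, 2004; Li et al., 2021). They do not apply here, because learned input rates select coordinates.

Our upper bound combines the sampling argument of Maurey and Barron (Barron, 1993) with the multilevel Monte Carlo method (Giles, 2008).

## 3 LIMITS OF RADEMACHER COMPLEXITY REGULARIZATION

Examples $(x,y)$ lie in $[-1,1]^d\times\{\pm1\}$. Let $\phi(a)=\max(a,0)$. A network of depth $L\ge2$ with masks $r=(r^0,\dots,r^{L-1})$ computes

$$f^1=(r^0\odot x)W^1,\qquad f^l=\big(r^{l-1}\odot\phi(f^{l-1})\big)W^l\quad(2\le l\le L),$$

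where $\odot$ is the entrywise product. The output $f^L$ is a scalar, the difference of the two logits. There are no biases, but an input coordinate may be constant.

Zhai & Wang (2018) use two predictors of the form $F(x)=\mathbb E_r f^L(x;W,r)$. In the *averaged* predictor, the masks are independent Bernoulli variables with means $\theta$. In the *deterministic* predictor, $r=\theta$. **All our results hold for both.**

The loss is $\ell(a)=\ln(1+e^{-a})$, and $\mathrm{Risk}(F)=\mathbb E\,\ell(yF(x))$. The zero predictor has risk $\ln2$. The benchmark is

$$\mathrm{opt}_K=\inf\Big\{\mathrm{Risk}(g):\ g(x)=\sum_t a_t\phi(\langle w_t,x\rangle),\ \ \sum_t|a_t|\,\|w_t\|_1\le K\Big\}.$$

### 3.1 HOW FAR THE BOUND CAN BE TIGHTENED

Let $p\in[1,\infty]$ and $B^l=\max_j\|W^l_j\|_p$. When $q=\infty$, we read $\|\theta^l\|_1^{1/q}$ as $1$. For two classes and inputs in the cube, Theorem 3.1 of Zhai & Wang (2018) bounds the empirical Rademacher complexity of the loss by $2^{L+1}\Gamma\sqrt{2\ln(2d)/n}$. Define

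$$\Gamma_-=\prod_{l=1}^L B^l\,\|\theta^{l-1}\|_q\ \le\ \Gamma .$$

An elementary observation puts a floor under any improvement.

**Proposition 3.1.** *Fix the retain rates and bounds $B^l$ on the column norms. There is a sample of size $n$ on which the loss class has empirical Rademacher complexity at least $\Gamma_-/\sqrt{8n}$.*

**Definition** A penalty $\Omega(W,\theta)$ is *admissible* if

$$\Gamma_-\le\Omega\le 2^{L+3}\sqrt{\ln 2d}\;\Gamma .$$

The penalty $\Gamma$ is admissible. More generally, take any Rademacher bound that depends only on $\theta$, the $B^l$, the architecture and $n$, holds for all samples in the cube, and is no larger than the original bound. By Proposition 3.1, it is admissible after multiplication by $\sqrt{8n}$.

### 3.2 THE PENALTY OF AN ACCURATE NETWORK

**Theorem 3.2.** *Fix $\varepsilon\in(0,1/4)$.*

*(a) For every sufficiently large $K$, there is a distribution with $d\le2K^7$ and $\mathrm{opt}_K\le\varepsilon$ such that, for all $p$, all depths $L\ge2$, all widths and all $(W,\theta)$,*

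$$\Gamma_-\le K^{1+2/q-\varepsilon}\quad\Longrightarrow\quad \mathrm{Risk}(F)\ge\ln2-\varepsilon .$$

*(b) For every distribution, every $K\ge2$, every $p$ and every $L\ge2$, some network of depth $L$ satisfies*

$$\mathrm{Risk}(F)\le\mathrm{opt}_K+\varepsilon,\qquad \Gamma\le C_\varepsilon2^LK^{1+2/q}\ln^3K .$$

*Its retain rates are $0$ or $1$. It has at most $C_\varepsilon K^2\ln^2K$ units in the first hidden layer and two in each later one.*

### 3.3 SAMPLE COMPLEXITY OF THE REGULARIZED OBJECTIVE

For a fixed architecture and $n$ independent examples, consider

$$\mathrm{Obj}(W,\theta)=\frac1n\sum_{i=1}^n\ell(y_iF(x_i))+\lambda\,\Omega(W,\theta). \tag{2}$$

With $\Omega=\Gamma$, this is the objective of Zhai & Wang (2018). Their factors involving $n$, $d$, the depth and the widths are absorbed into $\lambda$. A *solution* is any $(W,\theta)$ whose objective is within $\lambda$ of the infimum.

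**Theorem 3.3.** *Fix $\varepsilon\in(0,1/4)$, $L\ge2$ and $p\in[1,\infty]$.*

*(a) For every sufficiently large $K$, there is a distribution with $d\le2K^7$ and $\mathrm{opt}_K\le\varepsilon$ for which the following holds. If $n\le K^{2+4/q-\varepsilon}$, then with probability at least $1-\varepsilon$ every solution has*

$$\mathrm{Risk}(F)\ge\ln2-\varepsilon .$$

*This holds simultaneously for all hidden widths of at least two, all admissible $\Omega$ and all $\lambda\ge\exp(-K^{\varepsilon/8})$.*

*(b) There are $C_1,C_2$, depending only on $\varepsilon$ and $L$, such that the following holds for every distribution, every $K\ge2$ and every admissible $\Omega$. Let the first hidden layer have at least $C_2K^2\ln^2K$ units and the others at least two. If $\lambda=C_1\sqrt{\ln(2dn)/n}$ and $n\ge C_2K^{2+4/q}\ln^8(Kd)$, then with probability at least $1-\varepsilon$ every solution has*

$$\mathrm{Risk}(F)\le\mathrm{opt}_K+\varepsilon .$$

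The proofs are in the appendix. Table 1 lists three cases.

| $(p,q)$ | Role | Penalty needed | Examples needed |
|---|---|---|---|
| $(1,\infty)$ | path norm, with rates absent from (1) | $K$ | $K^2$ |
| $(2,2)$ | alternative in Zhai & Wang (2018) | $K^2$ | $K^4$ |
| $(\infty,1)$ | default in Zhai & Wang (2018) | $K^3$ | $K^6$ |

Table 1: Worst-case requirements at fixed depth, up to factors $K^{o(1)}$ and powers of $\log d$.

We note three consequences.

i: The exponent grows with the power $1/q$ to which the retain rates enter the penalty. It is smallest when they do not enter at all.

ii: Tuning $\lambda$ within the stated range, or tuning the widths, does not help, even with an unlimited validation set.

iii: Theorem 3.2(a) does not depend on the training algorithm. On its distribution, every network with risk below $\ln2-\varepsilon$ has $\Gamma/\sqrt n\ge1$ as long as $n\le K^{2+4/q-2\varepsilon}$.

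## 4 A HARD DISTRIBUTION

### 4.1 CONSTRUCTION

Fix an integer $k\ge3$ and $\kappa\in(0,1/6)$, and let $m$ be large. Let $z=(z^1,\dots,z^k)$ consist of independent standard Gaussian vectors in $\mathbb R^m$. We call $(z^1_j,\dots,z^k_j)$ *block* $j$, and set

$$T(z)=\sum_{j=1}^m\prod_{i=1}^kz^i_j,\qquad S=\frac{T}{\sqrt m}.$$

The input is $x=(1,\ z/\ln m,\ \zeta)$, where $\zeta$ consists of $d'=\lceil K^7\rceil$ independent uniform signs. Write $\gamma$ for this law of $x$, and let $\mathcal E=\{\|z\|_\infty\le\ln m\}$. The data distribution is

$$\mathcal D(dx,y)=\frac1Z\,\mathbf 1_{\mathcal E}\,\big(\phi(yS)+\kappa\big)\,\gamma(dx),\qquad Z=\mathbb E_\gamma\big[\mathbf 1_{\mathcal E}(|S|+2\kappa)\big]. \tag{3}$$

It is supported on the cube, and $y$ is the sign of $S$ up to a small amount of noise. The density is chosen so that $\mathbb E_{\mathcal D}[yF]$ is proportional to the Gaussian correlation $\mathbb E_\gamma[\mathbf 1_{\mathcal E}SF]$.

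The function $S$ has path norm at most $\sqrt m$ up to logarithms, so we will take $m\approx K^2$. The natural network for $S$ uses separate neurons for each block. Each neuron reads only $k+1$ inputs, but (1) charges for all the inputs that any neuron reads. This multiplies the path norm by about $m^{1/q}\approx K^{2/q}$.

### 4.2 A CORRELATION INEQUALITY FOR DEEP NETWORKS

We must show that no other network is much cheaper. Say that $G$ is *dominated* by finitely many functions $g_s$, with weights $\alpha_s\ge0$, if

$$|G(z)-G(z')|\le\sum_s\alpha_s|g_s(z)-g_s(z')|\quad\text{for all }z,z'.$$

**Lemma 4.1.** *Let $k\ge3$, let $z$ be standard Gaussian, and let $h_t(z)=\phi(\langle v_t,z\rangle+b_t)$ be finitely many neurons.*

*(a) If all $\|v_t\|_2\le1$ and $G$ is dominated by the $h_t$ with weights $\alpha_t$, then $|\mathbb E[GT]|\le\sum_t\alpha_t$.*

*(b) Suppose only that all $\|v_t\|_\infty\le1$. Let $\mu$ be a probability vector, and put $g_s=\sum_t\mu_tw_{st}h_t$ and $\|w_s\|_\mu^2=\sum_t\mu_tw_{st}^2$. If $G$ is dominated by the $g_s$ with weights $\alpha_s$, then*

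$$|\mathbb E[GT]|\le C_k\,m^{1/k}\sum_s\alpha_s\|w_s\|_\mu .$$

Part (b) is the main step. Its neurons can have Euclidean norm of order $\sqrt m$, so part (a) would lose that factor. For $k=2$ the loss is real, since the dense neuron $\phi(\sum_j(z^1_j+z^2_j))$ has correlation $\sqrt{m/(4\pi)}$ with $T$. For long blocks, dense neurons gain almost nothing, however many layers follow.

The proof uses the fact that all second-layer units average the first layer against the *same* measure $\mu$. The retain rates of the first hidden layer supply this measure.

## 5 CONCLUSION

Against one-hidden-layer networks of path norm $K$, Rademacher regularization of the retain rates has sample complexity exponent $2+4/q$ at every fixed depth. The exponent comes from the way the penalty couples the neurons of a layer, and it survives every tightening of the bound in the same variables. A better regularizer must use further information, such as which inputs each neuron reads.

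Our sample lower bound concerns the cross-entropy risk of global minimizers and near-minimizers. It does not cover their zero-one error, the limit $\lambda\to0$, or points far from optimal that block coordinate descent may reach. These cases remain open.

## 6 APPENDIX

Unmarked norms are Euclidean norms or operator norms. Constants may change from line to line.

### 6.1 PATH WEIGHTS AND PROOF OF PROPOSITION 3.1

For a fixed mask, define the total weight of the paths from a unit to the output by

$$\alpha^L=1,\qquad \alpha^l_s=r^l_s\sum_j|W^{l+1}_{sj}|\,\alpha^{l+1}_j\quad(0\le l<L).$$

Since $\phi$ is 1-Lipschitz, $f^L$ is dominated by the $f^l_s$ with weights $\alpha^l_s$. For $1\le l<L$, it is also dominated by the $\phi(f^l_s)$ with the same weights. The vector $\alpha^l$ depends only on $r^l,\dots,r^{L-1}$. For both predictors, independence of the layers and Hölder's inequality give

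$$\mathbb E_r\sum_s\alpha^l_s\le\prod_{l'=l+1}^LB^{l'}\|\theta^{l'-1}\|_q . \tag{4}$$

Let $\mathcal N$ be the class of depth-$L$ networks without dropout whose columns have $\ell_1$ norm at most one. Divide each unit of a masked network by the total absolute weight of the paths reaching it, discarding units for which this is zero. By positive homogeneity, the masked network equals $\sum_s\alpha^0_s$ times a member of $\mathcal N$. Hence (4) with $l=0$ gives

$$F\in\Gamma_-\cdot\mathrm{conv}\,\mathcal N,\qquad |F(x)|\le\Gamma_-\|x\|_\infty\quad\text{for all }x\in\mathbb R^d. \tag{5}$$

*Proof of Proposition 3.1.* Take $n$ copies of $x=(1,\dots,1)$ with label $+1$. Choose every column nonnegative, with $p$-norm $B^l$ and $\langle\theta^{l-1},W^l_j\rangle=B^l\|\theta^{l-1}\|_q$. All ReLUs then act as the identity, so $F(x)=\Gamma_-$. Negating the last layer gives $-\Gamma_-$. Since $\ell(-a)-\ell(a)=a$, the complexity is at least $\frac{\Gamma_-}{2n}\mathbb E|\sum_i\sigma_i|$, where the $\sigma_i$ are uniform signs. Khintchine's inequality gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/2}$. $\square$

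### 6.2 PROOF OF LEMMA 4.1

Write $v_t=(v^1_t,\dots,v^k_t)$ and $I_t=\mathbf 1\{\langle v_t,z\rangle+b_t>0\}$. Let $V\in\mathbb R^m$ be a polynomial in the vectors other than $z^i$. The function $G$ is Lipschitz, so Gaussian integration by parts gives

$$\mathbb E[G\langle z^i,V\rangle]=\mathbb E\langle\nabla_{z^i}G,V\rangle . \tag{6}$$

**Part (a).** Take $i=1$ and $V=z^2\odot\dots\odot z^k$, which has identity covariance. By (6) and domination,

$$|\mathbb E[GT]|\le\sum_t\alpha_t\,\mathbb E|\langle v^1_t,V\rangle|\le\sum_t\alpha_t .$$

**Part (b).** By rescaling, assume $\|w_s\|_\mu\le1$ and $\sum_s\alpha_s\le1$. Then (6) and domination give

$$\big|\mathbb E[G\langle z^i,V\rangle]\big|\le\sup_{\|w\|_\mu\le1}\mathbb E\Big|\sum_t\mu_tw_tI_t\langle v^i_t,V\rangle\Big| . \tag{7}$$

For positive semidefinite matrices $A$ and $A'$, the Schur product theorem applied to $A$ and $\|A'\|\,\mathrm{Id}-A'$ gives

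$$\|A\odot A'\|\le\|A'\|\max_jA_{jj}. \tag{8}$$

*Step 1: splitting $T$.* Put $\Lambda=m^{1/(k-1)}$ and $\Sigma_i=\sum_t\mu_tv^i_t(v^i_t)^\top$. The diagonal entries of $\Sigma_i$ are at most $1$. Let $P_i$ project onto the eigenspaces of $\Sigma_i$ with eigenvalue above $\Lambda$. Since $\Lambda P_i\preceq\Sigma_i$, the diagonal entries of $P_i$ are at most $1/\Lambda$. Define

$$V_i=(P_1z^1)\odot\dots\odot(P_{i-1}z^{i-1})\odot z^{i+1}\odot\dots\odot z^k ,$$

which does not involve $z^i$. We have $T=\langle z^1,V_1\rangle$ and $\langle P_iz^i,V_i\rangle=\langle z^{i+1},V_{i+1}\rangle$. Therefore

$$T=\sum_{i=1}^{k-1}\langle z^i,(\mathrm{Id}-P_i)V_i\rangle+\langle z^k,V_k\rangle . \tag{9}$$

The covariance of $V_k$ is $P_1\odot\dots\odot P_{k-1}$, which has norm at most $\Lambda^{-(k-2)}$ by (8). Thus $\mathbb E\langle v^k_t,V_k\rangle^2\le m\Lambda^{-(k-2)}=\Lambda$. By (7), the last term of (9) contributes at most $\sqrt\Lambda$ to $|\mathbb E[GT]|$.

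*Step 2: grouping the neurons.* Fix $i<k$ and $w$ with $\|w\|_\mu\le1$. Put $u_t=(\mathrm{Id}-P_i)v^i_t$, so that

$$\sum_t\mu_tu_tu_t^\top\preceq\Lambda\,\mathrm{Id},\qquad\|u_t\|\le\sqrt m. \tag{10}$$

Write $V_i=\xi\odot z^k$. The vector $\xi$ is the entrywise product of $k-2\ge1$ independent centered Gaussian vectors whose covariances are projections. It is independent of $(z^i,z^k)$. By (8) and the usual bound on Gaussian maxima,

$$\mathbb E\,\xi\xi^\top\preceq\mathrm{Id},\qquad\mathbb E\|\xi\|_\infty^2\le(C\ln2m)^{k-2}. \tag{11}$$

By (7), we must bound $\mathbb E|\sum_t\mu_tw_tI_tA_t|$, where $A_t=\langle u_t\odot\xi,z^k\rangle$.

Since $\mathbb EA_t^2\le\|u_t\|^2$, the neurons with $\|u_t\|\le1$ contribute at most $1$. Split the others into at most $\log_2(2m)$ groups $\mathcal T=\{t:\nu<\|u_t\|\le2\nu\}$, with $\nu=1,2,4,\dots$. For one group, put

$$Y=\sum_{t\in\mathcal T}\mu_tw_tI_tA_t,\qquad\omega=\sum_{t\in\mathcal T}\mu_tw_t^2 .$$

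*Step 3: a pair of neurons.* We claim that for all $t,t'\in\mathcal T$,

$$\Big|\mathbb E[I_tI_{t'}A_tA_{t'}]-\mathbb E\big[I_tI_{t'}\langle u_t\odot\xi,u_{t'}\odot\xi\rangle\big]\Big|\le80+\frac{4\langle u_t,u_{t'}\rangle^2}{3\nu^2}. \tag{12}$$

Let $\bar z=(z^i,z^k)$, $\bar v_t=(v^i_t,v^k_t)$ and $a_t=(0,u_t\odot\xi)$, so that $A_t=\langle a_t,\bar z\rangle$. Let $Q$ project onto the span of $\bar v_t$ and $\bar v_{t'}$. Write $\bar{\mathbb E}$ for expectation over $\bar z$ with the other vectors fixed.

Under $\bar{\mathbb E}$, the indicator $\psi=I_tI_{t'}$ depends only on $Q\bar z$, which is independent of $(\mathrm{Id}-Q)\bar z$. Hence

$$\bar{\mathbb E}[\psi A_tA_{t'}]=\bar{\mathbb E}[\psi]\,\langle a_t,a_{t'}\rangle+\bar{\mathbb E}\big[(\psi-\bar{\mathbb E}\psi)\langle Qa_t,\bar z\rangle\langle Qa_{t'},\bar z\rangle\big].$$

By the Cauchy–Schwarz inequality, the left side of (12) is at most

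$$\Delta=\big(\mathbb E\|Qa_t\|^2\ \mathbb E\|Qa_{t'}\|^2\big)^{1/2}.$$

By symmetry assume $\|\bar v_t\|\ge\|\bar v_{t'}\|$. The projection of $\bar v_{t'}$ on the line through $\bar v_t$ is $c\bar v_t$ with $|c|\le1$. Put $\eta=\|\bar v_{t'}-c\bar v_t\|$, and note that $\eta\le\|\bar v_t\|$.

Suppose first that $\eta\ge\nu/2$. The range of $Q$ has the orthonormal basis $e_1=\bar v_t/\|\bar v_t\|$, $e_2=(\bar v_{t'}-c\bar v_t)/\eta$. These vectors satisfy $\|e_1\|_\infty\le1/\eta$ and $\|e_2\|_\infty\le2/\eta$. By the first bound in (11),

$$\mathbb E\|Qa_t\|^2\le\|u_t\|^2\big(\|e_1\|_\infty^2+\|e_2\|_\infty^2\big)\le4\nu^2\cdot\frac5{\eta^2}\le80 .$$

The same holds for $t'$, so $\Delta\le80$.

Now suppose that $\eta<\nu/2$. The map $\bar v_t\mapsto u_t$ is a linear contraction, so $\|u_{t'}-cu_t\|\le\eta<\|u_{t'}\|/2$. It follows that $\langle u_t,u_{t'}\rangle^2\ge\frac34\|u_t\|^2\|u_{t'}\|^2$. Therefore

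$$\Delta\le\|u_t\|\,\|u_{t'}\|\le\frac{4\langle u_t,u_{t'}\rangle^2}{3\nu^2}.$$

This proves (12).

*Step 4: summing.* Let $U=\sum_{t\in\mathcal T}\mu_tw_tI_tu_t$. By (10) and the Cauchy–Schwarz inequality, $\langle U,e\rangle^2\le\omega\Lambda$ for every unit vector $e$. Thus $\|U\|^2\le\omega\Lambda$ pointwise. Summing (12), and using $2|w_tw_{t'}|\le w_t^2+w_{t'}^2$, we get

$$\mathbb EY^2\le\mathbb E\|U\odot\xi\|^2+80\,\omega+\frac4{3\nu^2}\sum_{t\in\mathcal T}\mu_tw_t^2\sum_{t'}\mu_{t'}\langle u_t,u_{t'}\rangle^2 .$$

The inner sum is at most $4\nu^2\Lambda$ by (10). Together with (11), this gives $\mathbb EY^2\le C_k\,\omega\Lambda(\ln2m)^{k-2}$.

The values of $\omega$ add up to at most $1$ over the groups, so their square roots add up to at most $\sqrt{\log_2(2m)}$. Adding over the groups and over the terms of (9),

$$|\mathbb E[GT]|\le C_k\,m^{1/(2k-2)}(\ln2m)^{(k-1)/2}.$$

Since $2k-2>k$, the right side is at most $C_km^{1/k}$. $\square$

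### 6.3 FROM LEMMA 4.1 TO DROPOUT NETWORKS

Fix $(W,\theta)$ and $\delta\in(0,1)$, and put $\tau=\|\theta^0\|_q(\delta m)^{-1/q}$. Call a block *heavy* if one of its inputs has retain rate above $\tau$, and *light* otherwise. There are at most $\delta m$ heavy blocks. Let $J$ be the set of light blocks, and let $T_J=\sum_{j\in J}\prod_iz^i_j$. Write $\mathbb E_J$ for Gaussian expectation over the light blocks, with all other inputs fixed.

**Lemma 6.1.** *For all values of the other inputs,*

$$|\mathbb E_J[FT_J]|\le C_k\,m^{2/k}(\delta m)^{-1/q}\,\Gamma_- .$$

*Proof.* For the deterministic predictor, put $\rho=\tau$. For the averaged predictor, put $\rho=1$ if $r^0$ retains all $k$ inputs of some light block, and $\rho=0$ otherwise. Since $\min(1,m\tau^k)\le m^{1/k}\tau$, in both cases

$$\mathbb E_r\rho\le m^{1/k}\tau. \tag{13}$$

Fix a mask. If $\rho=0$, then $f^L$ ignores a coordinate of every light block, so $\mathbb E_J[f^LT_J]=0$. Otherwise, view the first-layer neurons as functions $h_t=\phi(\langle v_t,z_J\rangle+b_t)$ of the light blocks. They satisfy $\|v_t\|_p\le\rho B^1$.

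*Case $p\le2$.* Here $\|v_t\|_2\le\rho B^1$. Lemma 4.1(a) gives $|\mathbb E_J[f^LT_J]|\le\rho B^1\sum_t\alpha^1_t$. The claim follows by averaging over the independent layers of the mask, using (4) and (13).

*Case $p>2$.* Here $\|v_t\|_\infty\le\rho B^1$. Discard the first-layer units with $\theta^1_t=0$, and put $c_t=(\theta^1_t)^{q-1}$. If $\langle r^1,c\rangle=0$, then $f^L=0$. Otherwise set

$$\mu_t=\frac{r^1_tc_t}{\langle r^1,c\rangle},\qquad w_{st}=\frac{\langle r^1,c\rangle}{c_t}\,W^2_{ts}.$$

Then $f^2_s=\sum_t\mu_tw_{st}h_t$, and Lemma 4.1(b) gives

$$|\mathbb E_J[f^LT_J]|\le C_km^{1/k}\rho B^1\sum_s\alpha^2_s\,\|w_s\|_\mu . \tag{14}$$

(The superscripts on $f$, $W$, $B$, $r$, $\theta$ and $\alpha$ are layer indices.) We have $\|w_s\|_\mu^2=\langle r^1,c\rangle\sum_tr^1_t(W^2_{ts})^2/c_t$. The Cauchy–Schwarz inequality gives

$$\mathbb E_r\|w_s\|_\mu\le\Big(\sum_t(\theta^1_t)^q\Big)^{1/2}\Big(\sum_t(\theta^1_t)^{2-q}(W^2_{ts})^2\Big)^{1/2}.$$

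By Hölder's inequality with exponents $q/(2-q)$ and $p/2$, the second sum is at most $\|\theta^1\|_q^{2-q}(B^2)^2$. Hence $\mathbb E_r\|w_s\|_\mu\le B^2\|\theta^1\|_q$.

The quantities $\rho$, $\|w_s\|_\mu$ and $\alpha^2_s$ depend on disjoint layers of the mask. Averaging (14), with (4) and (13), completes the proof. $\square$

### 6.4 PROOF OF THEOREM 3.2

**Part (a).** Use the distribution (3) with $k=\lceil8/\varepsilon\rceil$ and $\kappa=(\varepsilon/12)^2$. Put $c_k=4k^{k+1}/k!$, and let $m$ be the largest integer with

$$c_k\sqrt{m/\kappa}\,(\ln m)^k\le K .$$

Then $m=K^{2-o(1)}$, and $d=1+km+d'\le2K^7$ for large $K$. In this part, unmarked expectations and probabilities are under $\gamma$. Since $\mathbb ES^2=1$, the central limit theorem gives $Z\to\sqrt{2/\pi}+2\kappa$. So $Z\ge1/2$ for large $K$.

*The benchmark has small risk.* For $x\in[-1,1]^k$, uniform signs $\sigma\in\{\pm1\}^k$ and $|a|\le1$,

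$$\prod_ix_i=\frac{k^k}{k!}\,\mathbb E_\sigma\Big[\Big(\prod_i\sigma_i\Big)\Big(\frac{\langle\sigma,x\rangle}k\Big)^k\Big],$$

$$a^k=k(k-1)\int_0^1b^{k-2}\big[\phi(a-b)+(-1)^k\phi(-a-b)\big]\,db .$$

Using the constant input for $b$, these identities show that $\prod_ix_i$ is a uniform limit of networks of path norm at most $c_k$. Hence $g=S/\sqrt\kappa$ is a uniform limit, on the cube, of networks of path norm at most $K$.

We have $|S|\,\ell(|g|)\le\sqrt\kappa\,|g|e^{-|g|}\le\sqrt\kappa/e$ and $\ell(g)+\ell(-g)\le2\ln2+|g|$. Therefore

$$\mathrm{opt}_K\le\frac1Z\,\mathbb E\big[|S|\,\ell(|g|)+\kappa(\ell(g)+\ell(-g))\big]\le6\sqrt\kappa\le\varepsilon .$$

*A small penalty forces large risk.* Apply Section 6.3 with $\delta=\kappa^6$. Write $S=S_J+S_H$, where $S_J=T_J/\sqrt m$. The event $\mathcal H=\{|S_H|\le\kappa^2\}$ depends only on the heavy blocks. Since $\mathbb ES_H^2\le\delta$, we have $\mathbb P(\mathcal H^c)\le\kappa^2$.

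Put $N=|S|+2\kappa$. Then $\mathbb E[N\mathbf 1_{\mathcal H^c}]\le3\kappa$, and so $\mathbb E[N\mathbf 1_{\mathcal E\cap\mathcal H}]/Z\ge1-6\kappa$. The identity $\ell(a)=\ln(2\cosh(a/2))-a/2$ gives

$$\sum_{y=\pm1}\big(\phi(yS)+\kappa\big)\ell(yF)=N\Big[\ln\Big(2\cosh\frac F2\Big)-\frac{S_H}N\cdot\frac F2\Big]-\frac{S_JF}2 . \tag{15}$$

For $|b|\le1$, the infimum of $\ln(2\cosh(a/2))-ba/2$ over $a$ is the entropy of a Bernoulli variable with mean $(1+b)/2$. This entropy is at least $\ln2-b^2$. On $\mathcal H$ we have $|S_H/N|\le\kappa$, so the bracket in (15) is at least $\ln2-\kappa^2$. Off $\mathcal H$, the left side of (15) is nonnegative. Consequently,

$$\mathrm{Risk}(F)\ge(\ln2-\kappa^2)(1-6\kappa)-\big|\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal H}S_JF]\big| .$$

Lemma 6.1 gives

$$|\mathbb E[\mathbf 1_{\mathcal H}S_JF]|\le C_k\delta^{-1}m^{2/k-1/2-1/q}\,\Gamma_- .$$

By (5) and the Gaussian tail bound, for large $m$,

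$$\mathbb E[\mathbf 1_{\mathcal E^c}|S_JF|]\le\Gamma_-\big(\mathbb E[\mathbf 1_{\mathcal E^c}\|z\|_\infty^2]\big)^{1/2}\le\Gamma_-m^{-2}.$$

Combining these bounds,

$$\mathrm{Risk}(F)\ge\ln2-6\kappa-\Gamma_-\,K^{-1-2/q+4/k+o(1)},$$

where the $o(1)$ term does not depend on $p$ or on the network. We have $4/k\le\varepsilon/2$ and $6\kappa\le\varepsilon/2$. If $\Gamma_-\le K^{1+2/q-\varepsilon}$, the last term tends to zero, and part (a) follows.

**Part (b).** Take $g$ of path norm at most $K$ with $\mathrm{Risk}(g)\le\mathrm{opt}_K+\varepsilon/2$. Write

$$g(x)=K\,\mathbb E\big[\sigma\,\phi(\langle w,x\rangle)\big]$$

for a random pair $(\sigma,w)$ with $\sigma\in\{\pm1\}$ and $\|w\|_1\le1$. Given this pair, draw independent identically distributed vectors with mean $w$, each equal to zero or to a signed coordinate vector. Let $w_a$ be the average of the first $2^a$ of them. Put

$$\Delta_0=\sigma\phi(\langle w_0,x\rangle),\qquad\Delta_a=\sigma\big[\phi(\langle w_a,x\rangle)-\phi(\langle w_{a-1},x\rangle)\big]\quad(a\ge1).$$

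For $x$ in the cube, both $\mathbb E\langle w_a-w,x\rangle^2$ and $\mathbb E\langle w_a-w_{a-1},x\rangle^2$ are at most $2^{-a}$. Hence $\mathbb E\Delta_a^2\le2^{-a}$.

Let $M=2^D$. For each $a=0,\dots,D$, average $M2^{-a}$ copies of $\Delta_a$, with all copies independent. Let $\hat g$ be $K$ times the sum of these averages. At each $x$, its variance is at most $K^2(D+1)/M$, and its squared bias is at most $K^2/M$.

Choose the least $D$ with $K^2(D+2)/M\le\varepsilon^2/4$. Then $D+1\le C_\varepsilon\ln K$ and $M\le C_\varepsilon K^2\ln K$. Some realization has $\mathbb E_x|\hat g-g|\le\varepsilon/2$. Since $\ell$ is 1-Lipschitz, its risk is at most $\mathrm{opt}_K+\varepsilon$.

Each level reads at most $M$ inputs. Give the inputs that are read retain rate $1$, and the others rate $0$. Since $\|w_a\|_p\le1$, the first factor of (1) is at most $((D+1)M)^{1/q}$.

Repeat each neuron of level $a$ exactly $2^a$ times. There are then at most $2(D+1)M$ hidden units, all with outgoing weight $\pm K/M$. With retain rate $1$ on these units, the second factor of (1) is at most $2(D+1)K$.

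If $L>2$, carry $\phi(\hat g)$ and $\phi(-\hat g)$ through the remaining layers and subtract them at the output. Each extra layer contributes a factor of at most $2$. Thus

$$\Gamma\le2^{L-1}(D+1)K\big((D+1)M\big)^{1/q}\le C_\varepsilon2^LK^{1+2/q}\ln^3K .\qquad\square$$

### 6.5 PROOF OF THEOREM 3.3

A network can be placed in any wider architecture without changing $\Gamma$, by giving the extra units zero weights and zero retain rates.

**Part (a).** Take the distribution constructed for Theorem 3.2(a), with $\varepsilon/4$ in place of $\varepsilon$. The sign vectors $\zeta_1,\dots,\zeta_n$ in the sample are independent of the labels. Put $w=\frac1{d'}\sum_iy_i\zeta_i$.

For each $i$, the quantity $d'(y_i\langle w,\zeta_i\rangle-1)$ is a sum of $(n-1)d'$ independent signs. Each coordinate of $d'w$ is a sum of $n$ independent signs. By Hoeffding's inequality,

$$\min_iy_i\langle w,\zeta_i\rangle\ge\frac12\qquad\text{and}\qquad d'\|w\|_\infty\le2\sqrt{n\ln d'},$$

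except with probability at most $ne^{-d'/(8n)}+2/d'$. This is below $\varepsilon$ for large $K$, because $n\le K^6$ and $d'\ge K^7$. The event does not depend on the widths, on $\Omega$ or on $\lambda$. Assume that it holds.

Let $t=K^{\varepsilon/8}$. The function $2t\langle w,\zeta\rangle$ is computed by a network that retains only the coordinates of $\zeta$ and two units per hidden layer, all with rate $1$. Its training loss is at most $e^{-t}\le\lambda$. Since $(d')^{1/q}\|w\|_p\le d'\|w\|_\infty$, it has $\Gamma\le2^{L+1}t\sqrt{n\ln d'}$.

Comparing objectives with this network, every solution satisfies

$$\Gamma_-\le\Omega\le2+2^{2L+4}\,t\sqrt n\,\ln2d\le K^{1+2/q-\varepsilon/4}$$

for large $K$, because $t\sqrt n\le K^{1+2/q-3\varepsilon/8}$. Theorem 3.2(a) now gives $\mathrm{Risk}(F)\ge\ln2-\varepsilon$.

**Part (b).** On any $n$ points of the cube, the class $\mathcal N$ has Rademacher complexity at most $2\sqrt{(L+1+\ln d)/n}$ (Golowich et al., 2018, Theorem 2). By (5), the predictors with $\Gamma_-\le a$, over all choices of $\theta$, lie in $a\cdot\mathrm{conv}\,\mathcal N$. They also satisfy $|\ell(yF)-\ln2|\le a$.

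Apply symmetrization, contraction and McDiarmid's inequality for each $a\in\{1,2,4,\dots\}$ up to $4\sqrt n$, and take a union bound. For a large enough $C_1\ge1$, with probability at least $1-\varepsilon$,

$$\Big|\mathrm{Risk}(F)-\frac1n\sum_i\ell(y_iF(x_i))\Big|\le\lambda(1+\Gamma_-)\qquad\text{whenever }\Gamma_-\le2\sqrt n. \tag{16}$$

Comparison with the zero network shows that every solution has $\Gamma_-\le\Omega\le1+1/\lambda\le2\sqrt n$.

Let $F^*$ be the network of Theorem 3.2(b) with accuracy $\varepsilon/2$. Its penalty satisfies

$$\Omega^*\le C_{\varepsilon,L}\,K^{1+2/q}\ln^3K\,\sqrt{\ln2d}.$$

For large enough $C_2$, this network fits in the architecture and $2\lambda\Omega^*+3\lambda\le\varepsilon/2$. In particular, (16) applies to it. Every solution therefore satisfies

$$\mathrm{Risk}(F)\le\mathrm{Obj}(W,\theta)+\lambda\le\mathrm{Risk}(F^*)+2\lambda\Omega^*+3\lambda\le\mathrm{opt}_K+\varepsilon .\qquad\square$$
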